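# ITERATIVE DYNAMIC PROGRAMMING IN EXPECTED LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic Programming (DP) finds a cheapest path through a Hidden Markov Model in one run. The task is harder when the path may cover any contiguous part of the $N$ observations and its cost is divided by its length. Silaghi and Berinde solved it by an iteration that converges after $O(N)$ runs of DP. We give a randomized iteration that always returns the exact optimum and whose expected cost is that of a constant number of runs. With unit-cost arithmetic, it takes expected time $O(N(L+E))$ for every model with $L$ states and $E$ transitions and for arbitrary real scores. Each step finds the best path through a random node of the trellis and then deletes all nodes that lie on no better path. The bound is optimal for left-to-right models when $N\ge 2L$. In contrast, on real scores, every method that only varies the parameter of the original DP run needs $\Omega(N)$ runs in the worst case to compute the optimal value. The algorithm extends to normalized local alignment. It also extends, with a factor exponential in $d$, to minimum ratio paths in acyclic graphs where each path has at most $d$ arcs of nonzero length.

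## 1 Introduction

Dynamic Programming [2] computes a cheapest path in an acyclic graph by examining each arc once. For a Hidden Markov Model (HMM) with $L$ states and $E$ transitions, and a sequence of $N$ observations, the graph has a node for each pair formed by an observation and a state. Its size is $m\le N(L+E)$, and a run of DP on it is the Viterbi algorithm [22].

In keyword spotting the first and the last observation of the path are unknown, and paths are compared by their cost per observation. Iterative Dynamic Programming (IDP) [20] charges a constant $\varepsilon$ for each observation left outside the path, runs DP, and takes the average cost of the result as the next $\varepsilon$. Theorem 6 of [20] states that this reaches the optimum. The lemma that follows it bounds the number of runs by $O(N)$, for a total time of $O(Nm)$. The later study [18] reports the work of about three runs in its experiments, with the same worst-case bound.

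IDP is an instance of the Newton–Dinkelbach method [8, 19]. For integer costs of absolute value at most $U$, the general analyses [13, 16] therefore give time $O(m\log(mU))$. For real costs, the general bounds for parametric search [14] and for the accelerated Newton method [6] are also superlinear. Linear time is known for the maximum-density segment problem [5], which contains the case of one state. It is also known for a class of parametric problems on graphs of bounded tree-width [11], a restriction that HMM graphs meet when $L$ is fixed. We know of no earlier $O(m)$ bound when the model is part of the input.

We obtain such a bound, in expectation, from the following notion.

**Definition 1 (Value of a node)** *The value $r(v)$ of a node $v$ is the least normalized cost of an admissible path through $v$. It is $\infty$ if there is no such path.*

As an illustration, take a net of eastbound toll roads and a driver who wants the lowest toll per kilometre of eastward progress. If the trip must pass through a given town, one sweep gives the cheapest route from every start to that town and from that town to every destination. The progress depends only on the two ends, so it remains to choose one entry from each of two lists. This gives the value of the town. A threshold test then identifies all towns with a smaller value, and the others can be erased from the map. If the town was drawn at random, at least half of the map disappears on average.

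Theorem 6 turns this into an exact algorithm with expected time $O(m)$. On average, all its sweeps together examine at most as many nodes and arcs as five Viterbi runs. Propositions 8 and 9 give the two lower bounds mentioned in the abstract. Theorem 11 extends the expected linear bound to any fixed number of separated segments with a common normalization.

Several ingredients are classical. The random pivot comes from Hoare's selection algorithm [12], and our tail estimate is of the kind known for that algorithm [7]. Related random eliminations are used for a ratio problem in [10] and for geometric optimization in [4]. Deleting nodes by their forward and backward scores is standard [21, 23]. Lemma 2 is the pairing argument of Megiddo [15] and Dyer [9], and the recursion in Section 4 resembles the recursion on the dimension in [17]. The point added here is that the exact value of a node and the set of all better nodes can both be computed in time linear in the part of the graph that is still present.

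## 2 Notations

Let $X=\{x_1,\dots,x_N\}$ be the observations and $M$ the model. As in [20], $q_G$ is a non-emitting initial and final state. A sequence of states $Q=\{q^b,\dots,q^e\}$ aligned with $x_b,\dots,x_e$ has the cost

$$C(Q)=-\log P(q^b|q_G)-\sum_{n=b}^{e}\log P(q^n|x_n)-\sum_{n=b}^{e-1}\log P(q^{n+1}|q^n)-\log P(q_G|q^e).$$

We look for

$$w=\min_{Q,b,e}\frac{C(Q)}{e-b+1}\tag{1}$$

and for a triple $\langle Q^*,b^*,e^*\rangle$ that attains it. The transitions of $M$ are arbitrary, and the optimum need not be unique.

We work in a more general setting. A *trellis* is an acyclic directed graph with node set $V$, given in topological order. Each arc has a cost $c$, and each node $v$ has an entry cost $\alpha(v)$ and an exit cost $\beta(v)$. All these costs lie in $\mathbb R\cup\{\infty\}$. Each node also has two real marks $\sigma(v)$ and $\tau(v)$. A path $S$ from $u$ to $v$, possibly with $u=v$, has the cost and the length

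$$C(S)=\alpha(u)+\sum_{a\in S}c(a)+\beta(v),\qquad \ell(S)=\tau(v)-\sigma(u).$$

The admissible paths are those of finite cost, and we call them *matches*. We assume that a match exists and that every match has positive length. The *ratio* of a match is $C(S)/\ell(S)$, and $w$ is the least ratio. Thus $w=\min_v r(v)$.

Problem (1) is the trellis with nodes $(n,q)$ and

$$\alpha(n,q)=-\log P(q|q_G)-\log P(q|x_n),\quad \beta(n,q)=-\log P(q_G|q),\quad \sigma(n,q)=n-1,\quad\tau(n,q)=n.$$

For each transition from $q'$ to $q$ and each $n\ge2$, it has an arc from $(n-1,q')$ to $(n,q)$ of cost $-\log P(q|q')-\log P(q|x_n)$.

A *visit* to a node $v$ examines $v$ and each arc that enters $v$ once. Its *weight* $\omega(v)$ is one plus the number of these arcs. We write $\omega(A)=\sum_{v\in A}\omega(v)$. One run of DP visits every node once, so it has the weight $m=\omega(V)$, the number of nodes and arcs.

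For $\varepsilon\in\mathbb R\cup\{\infty\}$ let

$$V_\varepsilon=\{v\in V: r(v)<\varepsilon\}.$$

A set $A$ is *closed* if it is $V$ or one of the sets $V_\varepsilon$. We store it as a list in topological order, with a membership flag at each node. We denote by $D_A(u,v)$ the least sum of arc costs on a path from $u$ to $v$ inside $A$. It is $0$ for $u=v$, and $\infty$ if there is no such path.

The costs are the input. An arithmetic operation, a comparison, and the drawing of a uniform integer from a range of size $O(m)$ each take unit time. Expected running times refer only to the random choices of the algorithm.

## 3 Pruned Iterative Dynamic Programming

We begin by checking that pruning does not change the values of the remaining nodes.

**Proposition 1** *If $A$ is closed and $v\in A$, then $r(v)$ is the least ratio of a match through $v$ that lies inside $A$, or $\infty$ if there is none.*

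**Proof.** This is clear if $A=V$. Let $A=V_\varepsilon$, and let $S$ be a match through $v$ with ratio $r(v)<\varepsilon$. Every node $u$ of $S$ has $r(u)\le r(v)<\varepsilon$, so $S$ lies inside $A$. □

The next lemma follows [9, 15], and we prove it in the form needed later. Suppose that a *solution* consists of one item from each of several nonempty finite lists and of one element from a further nonempty finite set, the *remainder*. All choices are independent. Each choice has a real cost and a real length, and these add up to the cost $C$ and the length $\ell$ of the solution. Suppose that $\ell>0$ for every solution, and let $w$ be the least ratio. Then, for every real $z$,

$$w\ge z\iff \min\,(C-z\ell)\ge0,\tag{2}$$

where the minimum is over all solutions.

**Lemma 2** *Suppose that every list has at least two items, and that there are $\Lambda>0$ items in all. With $O(\Lambda)$ operations and at most one test (2), one can delete at least $\Lambda/6$ items without emptying a list or changing $w$. If the remainder has a single element, an optimal solution can be found in time $O(\Lambda)$.*

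**Proof.** Form as many disjoint pairs as possible inside each list. There are at least $\Lambda/3$ pairs. In a pair with equal lengths, keep only a cheapest item.

For any other pair $(c,l),(c',l')$, with $l<l'$, put $z=(c'-c)/(l'-l)$. Then

$$c'-wl'\le c-wl\iff z\le w.$$

Find a median $\bar z$ of these numbers in linear time [3], and test whether $w\ge\bar z$. If so, delete the shorter item of each pair with $z\le\bar z$. Otherwise delete the longer item of each pair with $z\ge\bar z$. At least half of all the pairs lose an item.

In an optimal solution, replace each deleted item by its partner. The quantity $C-w\ell$ was zero and does not increase, so the new solution is also optimal.

For the last claim, repeat this step. Whenever a list is reduced to one item, add that item to the remainder and drop the list. A test then takes time linear in the current number of items, because each list is minimized separately. This number is multiplied by at most $5/6$ at each step, so the total time is $O(\Lambda)$. □

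**Lemma 3** *Let $A$ be closed and $v\in A$. There is a procedure $\mathrm{Through}(A,v)$ that returns $r(v)$ and, if $r(v)$ is finite, a match through $v$ with this ratio. It visits each node of $A$ once and uses $O(|A|)$ further operations.*

**Proof.** Visit $v$ and the earlier nodes of $A$ in reverse order, passing distances backward along their entering arcs. This gives $D_A(u,v)$ for all $u\in A$. Then visit the later nodes of $A$ in forward order, which gives $D_A(v,u')$ for all $u'\in A$. Pointers to the best paths are kept in both sweeps.

Form the two lists of (cost, length) pairs

$$\big(\alpha(u)+D_A(u,v),\,-\sigma(u)\big)_{u\in A},\qquad \big(D_A(v,u')+\beta(u'),\,\tau(u')\big)_{u'\in A},$$

omitting the items of infinite cost. If a list is empty, then $r(v)=\infty$ by Proposition 1.

Otherwise, since the graph is acyclic, any choice of one item from each list gives a match through $v$. Conversely, a match inside $A$ from $u$ through $v$ to $u'$ has the length of the corresponding choice, and at least its cost. By Proposition 1 the best choice has ratio $r(v)$. Lemma 2 finds it in time $O(|A|)$, where a list with one item is treated as part of the remainder. The pointers give the match. □

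**Lemma 4** *Let $A$ be closed, $v\in A$ and $\varepsilon=r(v)$. Then $V_\varepsilon\subseteq A\setminus\{v\}$, and there is a procedure $\mathrm{Below}(A,\varepsilon)$ that returns $V_\varepsilon$. Its visits have total weight $\omega(A)+\omega(V_\varepsilon)$, and it uses $O(|A|)$ further operations.*

**Proof.** The inclusion follows from the definitions. Put $(z,h)=(\varepsilon,0)$ if $\varepsilon$ is finite, and $(z,h)=(0,\infty)$ otherwise. In both cases a path $S$ is a match of ratio less than $\varepsilon$ exactly when $C(S)-z\ell(S)<h$. For $u\in A$ define

$$F(u)=\min_{u'\in A}\{\alpha(u')+z\sigma(u')+D_A(u',u)\},\qquad R(u)=\min_{u'\in A}\{D_A(u,u')+\beta(u')-z\tau(u')\}.$$

The sum $F(u)+R(u)$ is the minimum of $C-z\ell$ over the paths through $u$ inside $A$. By Proposition 1,

$$u\in V_\varepsilon\iff F(u)+R(u)<h.\tag{3}$$

One forward sweep, of weight $\omega(A)$, computes $F$. Next set $\tilde R(u)=\beta(u)-z\tau(u)$ for all $u\in A$, and scan $A$ in reverse order. When the scan reaches $u$, keep $u$ if $F(u)+\tilde R(u)<h$. Only in that case visit $u$, and for each arc $(u',u)$ with $u'\in A$ replace $\tilde R(u')$ by $\min\{\tilde R(u'),\,c(u',u)+\tilde R(u)\}$.

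We always have $\tilde R\ge R$, so every kept node belongs to $V_\varepsilon$ by (3).

For the converse we show, by induction along the scan, that $\tilde R(u)=R(u)$ when a node $u\in V_\varepsilon$ is reached. This is clear if $R(u)=\beta(u)-z\tau(u)$. Otherwise $R(u)=c(u,u'')+R(u'')$ for some arc $(u,u'')$ inside $A$. Since $F(u'')\le F(u)+c(u,u'')$, we get

$$F(u'')+R(u'')\le F(u)+R(u)<h.$$

Hence $u''\in V_\varepsilon$. By induction it was kept with $\tilde R(u'')=R(u'')$, and its visit made $\tilde R(u)$ equal to $R(u)$. So the kept nodes are exactly those of $V_\varepsilon$. □

**Lemma 5** *Let the elements of a nonempty finite set have positive weights with sum $W$, and arbitrary values in $\mathbb R\cup\{\infty\}$. Draw an element with probability proportional to its weight, and let $W'$ be the total weight of the elements with a strictly smaller value. Then, for every nondecreasing function $\psi$,*

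$$\mathbb E\,\psi(W')\le\frac1W\int_0^W\psi(x)\,dx.$$

*In particular, $\mathbb E\,W'\le W/2$.*

**Proof.** Order the elements by nondecreasing value, and let $s_j$ be the weight of the first $j$ of them. The $j$-th element is drawn with probability $(s_j-s_{j-1})/W$, and in that case $W'\le s_{j-1}$. It remains to sum the inequalities $(s_j-s_{j-1})\psi(s_{j-1})\le\int_{s_{j-1}}^{s_j}\psi(x)\,dx$. □

**Theorem 6** *On every trellis of size $m$, the following algorithm, Pruned Iterative Dynamic Programming, stops and reports $w$ together with an optimal match.*

1. $A:=V$
2. *draw $v\in A$ with probability $\omega(v)/\omega(A)$*
3. $\langle\varepsilon,S\rangle:=\mathrm{Through}(A,v)$
4. $A:=\mathrm{Below}(A,\varepsilon)$
5. *if $A\neq\emptyset$, go to step 2; otherwise report $\langle\varepsilon,S\rangle$*

*Its running time is $O(Z)$, where $Z$ is the total weight of its visits, and*

$$\mathbb E\,Z\le5m,\qquad \Pr\big[Z\ge(2+3y)m\big]\le e^{\,y-1}y^{-y}\quad\text{for all }y>1.\tag{4}$$

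*In particular, problem (1) is solved exactly in expected time $O(N(L+E))$ for every HMM.*

**Proof.** By Lemmas 3 and 4, each cycle replaces the closed set $A$ by the strictly smaller closed set $V_{r(v)}$. The algorithm therefore stops. At that moment $V_\varepsilon$ is empty, so $\varepsilon\le w$. We also have $\varepsilon=r(v)\ge w$. Hence $\varepsilon=w$, and $S$ is optimal.

Let $W_i$ be the weight of $A$ after $i$ cycles, with $W_0=m$ and $W_i=0$ after the end. The visits of cycle $i+1$ have weight $2W_i+W_{i+1}$. Its other operations, including the draw, take time $O(W_i)$. So the running time is $O(Z)$, and

$$Z=2m+3\sum_{i\ge1}W_i.\tag{5}$$

Lemma 5 gives $\mathbb E\,W_i\le m2^{-i}$, and therefore $\mathbb E\,Z\le5m$.

For the tail bound, let $\varphi(x)=\exp(e^x-1)$. Its derivative $\varphi'(x)=e^x\varphi(x)$ is increasing. The function $1-1/\varphi(x)$ vanishes at $0$ and has the derivative $\exp(x+1-e^x)\le1$. Hence

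$$\varphi(x)-1\le x\varphi(x)\qquad(x\ge0).\tag{6}$$

For a closed set $A$, let $T(A)$ be the sum of the weights of all sets that follow $A$ in an execution started from $A$, with $T(\emptyset)=0$. Fix $\theta>0$. We prove by induction on $|A|$ that

$$\mathbb E\,e^{\theta T(A)}\le\varphi(\theta\,\omega(A)).$$

Both sides equal $1$ for the empty set. Otherwise let $W=\omega(A)$, and let $W'$ be the weight of the next set. The induction hypothesis, Lemma 5 and (6) give, in this order,

$$\mathbb E\,e^{\theta T(A)}\le\mathbb E\big[e^{\theta W'}\varphi(\theta W')\big]=\mathbb E\,\varphi'(\theta W')\le\frac{\varphi(\theta W)-1}{\theta W}\le\varphi(\theta W).$$

Take $A=V$ and $\theta=(\ln y)/m$. Markov's inequality gives $\Pr[T(V)\ge ym]\le e^{y-1}y^{-y}$. By (5), this is the second part of (4). □

For an HMM the arcs need not be stored, so the memory is $O(NL+E)$. If all finite costs and all marks are integers of absolute value at most $U$, every finite number computed is a fraction with $O(\log(mU))$ bits. Indeed, each threshold is a quotient of path sums or of their differences, and each label is a path sum plus a threshold times a mark.

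The theorem also applies to the normalized local alignment of two strings, for which [1] gives time $O(n^2\log n)$ on strings of length $n$.

**Corollary 7** *Let two nonempty strings of lengths $n_1$ and $n_2$ be given, with real scores for the substitution, insertion and deletion of single symbols, and let $\lambda>0$. An alignment of substrings $I$ and $J$ that maximizes $\mathrm{score}/(|I|+|J|+\lambda)$ can be found in expected time $O(n_1n_2)$, with memory $O(n_1n_2)$.*

**Proof.** Use the alignment grid with the negated scores as arc costs. Put $\alpha=\beta=0$, $\sigma(i,j)=i+j$ and $\tau(i,j)=i+j+\lambda$, and apply Theorem 6. □

We now turn to lower bounds. A model is *left-to-right* if it is entered at $q_1$, is left at $q_L$, and has exactly the transitions from $q_j$ to $q_j$ and from $q_j$ to $q_{j+1}$. For such a model Theorem 6 gives expected time $O(NL)$.

**Proposition 8** *For every left-to-right model and every $N\ge2L$, there is an input on which any algorithm that always returns $w$ reads more than $NL/2$ emission costs.*

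**Proof.** Give all emission costs the same value $T$, so that $w\ge T$. Each node $(n,q_j)$ with $j\le n\le N-L+j$ lies on a match of length $L$. If $T$ is large enough, setting the emission cost of any one such node to zero makes $w<T$. Hence all these $L(N-L+1)>NL/2$ costs must be read. □

The procedure $DP(\varepsilon)$ of [20] returns a match that minimizes $C(S)+(N-\ell(S))\varepsilon$, together with its ratio. For definiteness, let it prefer the shortest match in a tie. The next result shows that, on scores of unrestricted precision, no other rule for choosing $\varepsilon$ improves the order of the bound in [20].

**Proposition 9** *There is a model with two states that has the following property. Let $N=2J+1$ with $J\ge2$. If a randomized algorithm has access to the emission costs only through at most $J-1$ calls of $DP(\varepsilon)$, then on some input it returns $w$ with probability at most $1/4$.*

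**Proof.** The model is entered at $q_1$ and then moves to $q_2$. From $q_2$ it loops or exits, each with probability $1/2$. Let $P(q_1|x_1)=1$, and $P(q_1|x_n)=0$ for $n>1$. There is then one match of each length $l=2,\dots,N$. Its cost $C_l$ can be prescribed through $P(q_2|x_l)$, provided that $C_l-C_{l-1}\ge\log2$, where $C_1=0$.

Let $\xi_1,\dots,\xi_J$ be independent and uniform in $[0,1]$. For $1\le j\le J$ put

$$\delta=\frac1{12N^2},\qquad p_j=3N+\sum_{i=1}^j\delta^{i-1}\xi_i,\qquad \eta_j=3N\delta^j,\qquad \mu=J+\tfrac32,\qquad h_j=J-j+\tfrac12.$$

The two lengths $l=\mu\pm h_j$ form *level* $j$, and the levels partition $\{2,\dots,N\}$. On level $j$ set $C_l=\eta_j+lp_j$. Since $3N\le p_j\le3N+2$ and $0<\eta_j<1$, we have $C_l-C_{l-1}\ge N$. These costs can therefore be realized.

The ratios on a level $j<J$ are at least $p_j+3\delta^j$, whereas $p_J\le p_j+2\delta^j$ and $\eta_J<\delta^j$. Hence the optimum lies on level $J$, and

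$$w=p_J+\eta_J/(J+2).\tag{7}$$

A call $DP(\varepsilon)$ minimizes $C_l-\varepsilon l$. The minimum of this quantity on level $j$ is

$$g_j(\varepsilon)=\eta_j-\mu(\varepsilon-p_j)-h_j|\varepsilon-p_j|.$$

For $i>j$ the triangle inequality gives

$$g_i(\varepsilon)-g_j(\varepsilon)\ge\eta_i-\eta_j+(\mu-h_i)(p_i-p_j)+(h_j-h_i)|\varepsilon-p_j|>|\varepsilon-p_j|-\eta_j.$$

So a call can return a level above $j$ only if $|\varepsilon-p_j|<\eta_j$.

Fix the random choices of the algorithm. Consider a modified execution in which the $j$-th call is answered using only the levels $1,\dots,j$. The argument $\varepsilon_j$ of that call depends only on $\xi_1,\dots,\xi_{j-1}$. Therefore

$$\Pr\big[|\varepsilon_j-p_j|<\eta_j\big]\le2\eta_j/\delta^{j-1}=1/(2N).$$

With probability at least $3/4$ none of these events occurs, and then the true execution coincides with the modified one. The output of the modified execution does not depend on $\xi_J$, so by (7) it equals $w$ with probability zero. The probability of success, averaged over the inputs and the random choices, is thus at most $1/4$. It is then at most $1/4$ for some input. □

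## 4 Nested Iterative Dynamic Programming

In a trellis, the length of a match is determined at two places, its entry and its exit. For a phrase of several keywords with unscored gaps between them, it is determined at more places. We handle this by nesting the iteration.

A *network with $k$ stages* consists of disjoint acyclic graphs $H_0=\{s\},H_1,\dots,H_k,H_{k+1}=\{t\}$ and of *links*, which are arcs from some $H_j$ to $H_{j+1}$. Parallel links are allowed. All arcs have real costs. Links have arbitrary real lengths, and the other arcs have length zero. Costs and lengths add up along a path. The nodes of $H_1,\dots,H_k$ are called *inner*. A network with no stages is simply a list of links.

For the recursion we need sums of such objects. A *system* consists of a constant (cost, length) pair, some lists with at least two items each, and some networks. Each of the networks has at least one stage and at least one path from its $s$ to its $t$. A solution takes the constant, one item from each list, and one such path from each network. We require only that the total length of every solution be positive.

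The value $r(v)$ of an inner node is the least ratio of a solution that uses $v$. In this section the weight of an inner node is one plus the number of arcs currently entering or leaving it. The *parameters* $(p,W,\Lambda)$ of a system are the total number of stages, the total weight of the inner nodes, and the number of list items. Every arc of its networks touches an inner node, so the system has size $O(1+W+\Lambda)$.

**Lemma 10** *Let a system have the parameters $(p,W,\Lambda)$, and let $v$ be an inner node with $r(v)<\infty$. In time $O(W+\Lambda)$ one can build a system with optimum $r(v)$ and parameters $(p-1,W',\Lambda')$, where $W'\le W$ and $\Lambda'\le\Lambda+W$. Within the same time bound, any of its solutions can be expanded to a solution through $v$ with the same cost and length.*

**Proof.** Let $v$ belong to the stage $H_j$ of one of the networks. Compute the cheapest paths to $v$ and from $v$ inside $H_j$.

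Consider a link $(u,u')$ that enters $H_j$. If $u'$ cannot reach $v$, drop it. Otherwise replace it by a link $(u,v)$ of the same length, with the distance from $u'$ to $v$ added to its cost. Treat the links that leave $H_j$ symmetrically, and remove the rest of $H_j$.

The network now splits at $v$ into two networks, which together have one stage fewer. A part with no stages becomes a list, and a list with one item is added to the constant. No remaining inner node gains weight. The new list items come from distinct links that touch $H_j$, so there are at most $W$ of them.

Each new solution expands along the stored paths, with unchanged cost and length. In particular, its length is positive. Conversely, each old solution through $v$ gives a new solution with the same length and no greater cost, because the arcs of $H_j$ have length zero. So the new optimum is $r(v)$. □

**Theorem 11** *Consider a network with $k\ge1$ stages and with $m$ nodes and arcs in all. Suppose that it has a path from $s$ to $t$, and that all such paths have positive length. The following recursive algorithm always finds such a path of minimum ratio, and it takes expected time $O(2^km)$.*

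*On a given system:*

1. *if there is no network, solve the system by Lemma 2 and return the result*
2. *delete the inner nodes that lie on no path from $s$ to $t$ in their network*
3. *while $\Lambda>W$, apply the deletion step of Lemma 2, adding lists of one item to the constant*
4. *draw an inner node $v$ with probability proportional to its weight*
5. *by Lemma 10 and a recursive call, compute $\varepsilon=r(v)$ and a solution $S$ with this ratio*
6. *delete all inner nodes $u$ with $r(u)\ge\varepsilon$*
7. *if an inner node remains, go to step 3; otherwise return $S$*

**Proof.** We use induction on $p$. The case $p=0$ is Lemma 2, or is trivial if there are no lists. Let $p\ge1$, and let $w$ be the optimum of the system.

Step 2 removes no solution. Step 3 preserves $w$ by Lemma 2, where the constant and the networks form the remainder. In steps 5 and 6, values refer to the current system. If $\varepsilon=w$, then step 6 deletes all inner nodes, and the optimal solution $S$ is returned. If $\varepsilon>w$, then all inner nodes of an optimal solution survive, so the algorithm continues with the same optimum.

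As in Proposition 1, each surviving node keeps a best solution through it. Its value thus stays finite, as Lemma 10 requires. Every cycle deletes $v$, so the algorithm stops and is correct.

We now count the operations. A test (2) needs one run of DP on each network and one scan of the lists. In step 3 it costs $O(\Lambda)$, since $\Lambda>W$. Each deletion step multiplies $\Lambda$ by at most $5/6$, and $\Lambda$ never grows within one call. All executions of step 3 in that call therefore take time linear in the initial $\Lambda$. The items added to the constant are recorded and appended to the answer once, at the return.

Let $W_i$ be the weight at step 4 after $i$ completed cycles, and $W_i=0$ after the end. At that step there are at most $W_i$ list items. For step 6, run DP forward and backward in each network with the arc costs $c-\varepsilon\ell$. Adding the minima of the other components gives, for each inner node $u$, the minimum of $C-\varepsilon\ell$ over the solutions through $u$. This minimum is negative exactly when $r(u)<\varepsilon$.

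Apart from the recursive call, steps 4 to 7 therefore take time $O(W_i)$. By Lemma 10, the recursive call has $p-1$ stages, weight at most $W_i$, and at most $2W_i$ list items. Deleting nodes does not increase the weights of the others, so Lemma 5 gives $\mathbb E\sum_iW_i\le2W$.

Choose an absolute constant $\kappa$ such that:

- step 1 costs at most $\kappa(\Lambda+1)$ when it applies;
- all executions of step 3, together with the final appending, cost at most $\kappa(\Lambda+1)$;
- step 2 costs at most $\kappa W$;
- the remaining nonrecursive work of a cycle costs at most $\kappa W_i$.

We claim that the expected time is at most $a_pW+\kappa(\Lambda+1)$, where $a_p=9\kappa(2^p-1)$. This holds for $p=0$. For $p\ge1$, the induction hypothesis bounds the conditional expected cost of steps 4 to 7, in a cycle with $W_i\ge1$, by

$$\kappa W_i+a_{p-1}W_i+\kappa(2W_i+1)\le(a_{p-1}+4\kappa)W_i.$$

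The expected total is then at most

$$\kappa(\Lambda+1)+\kappa W+2(a_{p-1}+4\kappa)W=a_pW+\kappa(\Lambda+1).$$

The given network is a system with $p=k$, $\Lambda=0$ and $W\le2m$, which proves the theorem. □

**Corollary 12** *Each of the following problems, when it has a feasible solution, can be solved exactly within the stated expected time.*

*(a) Given models $M_1,\dots,M_K$, where $M_j$ has $L_j$ states and $E_j$ transitions, find matches $Q_j$ on segments with $b_1\le e_1<b_2\le\dots<b_K\le e_K$ that minimize $\sum_jC(Q_j)\big/\sum_j(e_j-b_j+1)$. The time is $O\big(4^KN\sum_j(L_j+E_j)\big)$.*

*(b) Given an acyclic graph of size $m$ with real arc costs and lengths, in which every path from $s$ to $t$ has positive length and at most $d$ arcs of nonzero length, find such a path of minimum ratio. The time is $O(d\,2^dm)$.*

**Proof.** (a) Take the trellises of the $K$ models as stages. Between two consecutive ones insert a stage that is a path $g_0,g_1,\dots,g_N$ of arcs with cost zero.

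A node $(b,q)$ is entered by a link of cost $\alpha(b,q)$ and length $-(b-1)$. This link starts at $g_{b-1}$ in the preceding stage, or at $s$ for the first model. A node $(e,q)$ is left by a link of cost $\beta(e,q)$ and length $e$. This link ends at $g_e$ in the next stage, or at $t$ for the last model. Arcs of infinite cost are omitted.

The paths from $s$ to $t$ correspond exactly to the required sequences of matches, with the same cost and length. Apply Theorem 11 with $k=2K-1$.

(b) Take as stages $d+1$ copies of the node set, each with the arcs of length zero. Each arc $(u,v)$ of nonzero length gives a link from every copy of $u$, except the last, to the next copy of $v$. Add links of cost and length zero from a new source to the first copy of $s$, between consecutive copies of $t$, and from the last copy of $t$ to a new sink.

The paths from the new source to the new sink correspond to the original paths from $s$ to $t$, with the same cost and length. The network has size $O(dm)$, and Theorem 11 applies with $k=d+1$. □

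## 5 Conclusions

The normalized problem of [20] can be solved exactly, for every HMM, in expected time proportional to one Viterbi run. This removes the factor $N$ from the original bound, and the logarithmic factor from the bounds known for integer scores. Expected linear time also holds for any fixed number of separated segments.

The algorithms use random choices and keep labels for the whole trellis. We do not know whether a deterministic algorithm can achieve time $O(N(L+E))$ for all models. The results also give no linear bound when the number of arcs of nonzero length on a path is unbounded.

## References

[1] A.N. Arslan, Ö. Eğecioğlu and P.A. Pevzner. A new approach to sequence comparison: normalized sequence alignment. *Bioinformatics*, 17:327–337, 2001.

[2] R. Bellman. *Dynamic Programming*. Princeton University Press, 1957.

[3] M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest and R.E. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences*, 7:448–461, 1973.

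[4] T.M. Chan. Geometric applications of a randomized optimization technique. *Discrete & Computational Geometry*, 22:547–567, 1999.

[5] K.-M. Chung and H.-I. Lu. An optimal algorithm for the maximum-density segment problem. *SIAM Journal on Computing*, 34:373–387, 2004.

[6] D. Dadush, Z.K. Koh, B. Natura and L.A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. *Mathematics of Operations Research*, 48:1934–1958, 2023.

[7] L. Devroye. Exponential bounds for the running time of a selection algorithm. *Journal of Computer and System Sciences*, 29:1–7, 1984.

[8] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13:492–498, 1967.

[9] M.E. Dyer. Linear time algorithms for two- and three-variable linear programs. *SIAM Journal on Computing*, 13:31–45, 1984.

[10] D. Eppstein and D.S. Hirschberg. Choosing subsets with maximum weighted average. *Journal of Algorithms*, 24:177–193, 1997.

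[11] D. Fernández-Baca and G. Slutzki. Optimal parametric search on graphs of bounded tree-width. *Journal of Algorithms*, 22:212–240, 1997.

[12] C.A.R. Hoare. Algorithm 65: Find. *Communications of the ACM*, 4:321–322, 1961.

[13] T. Matsui, Y. Saruwatari and M. Shigeno. An analysis of Dinkelbach's algorithm for 0-1 fractional programming problems. Technical Report METR92-14, University of Tokyo, 1992.

[14] N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, 4:414–424, 1979.

[15] N. Megiddo. Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems. *SIAM Journal on Computing*, 12:759–776, 1983.

[16] T. Radzik. Newton's method for fractional combinatorial optimization. *Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science*, 659–669, 1992.

[17] R. Seidel. Small-dimensional linear programming and convex hulls made easy. *Discrete & Computational Geometry*, 6:423–434, 1991.

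[18] M.C. Silaghi. Spotting subsequences matching an HMM using the average observation probability criteria with application to keyword spotting. *Proceedings of AAAI*, 2005.

[19] M.C. Silaghi. Iterative segmentation in keyword spotting: relation to fractional programming. Technical Report CS-2005-13, Florida Institute of Technology, 2005.

[20] M.C. Silaghi and V. Berinde. Iterative Dynamic Programming – a new solution for optimization problems. *Bul. Ştiinţ. Univ. Baia Mare, Ser. B, Matematică-Informatică*, 15(1–2):117–126, 1999.

[21] A. Sixtus and S. Ortmanns. High quality word graphs using forward-backward pruning. *Proceedings of ICASSP*, 1999.

[22] A.J. Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Transactions on Information Theory*, 13:260–269, 1967.

[23] D. Weiss and B. Taskar. Structured prediction cascades. *Proceedings of AISTATS*, 2010.
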